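# Trade-offs between queries and gates in quantum group testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In combinatorial group testing, an unknown set of at most $k$ out of $n$ items must be identified using OR queries. The quantum query complexity is $\Theta(\sqrt k)$. Montanaro and Shao gave an algorithm with nearly this many queries and time $\widetilde O(n\sqrt k)$, where each query and each one- or two-qubit gate costs one step. We prove that this time cannot be reduced by more than logarithmic factors without making more queries.

For $2\le k\le n/2$, the optimal time with $O(\sqrt k)$ queries is $\Theta(n\sqrt k)$. We also determine the optimal time for every query budget $\sqrt k\le Q\le k$, in two models. For unitary circuits that may apply the oracle to any qubits, it is $nk^2/Q^3+k^2/Q$, up to factors polylogarithmic in $n$ in both resources. For algorithms with a fixed query register, intermediate measurements and unlimited classical control, it is $nk/Q$, up to constant factors in both resources. The lower bounds are unconditional, and also apply to learning a hidden star.

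In contrast, the exact-half function on $k$ hidden variables can be learned with $O(k^{1/4})$ queries in time $O(n)$ in the second model.

## 1 Introduction

A quantum algorithm that saves queries need not save time. Combinatorial group testing (CGT) is a clear example. Here a set $A\subseteq[n]$ of size at most $k$ is hidden, and a query reports whether a chosen set meets $A$. Testing the items one by one takes $n$ queries and $O(n)$ gates. Belovs [6] showed that $O(\sqrt k)$ quantum queries suffice, and Montanaro and Shao [20] made his algorithm the main tool for learning graphs with OR queries.

Belovs' algorithm comes with no bound on its gate count, so Montanaro and Shao also gave an algorithm with $O(\sqrt k\log k\log\log k)$ queries and time $\widetilde O(n\sqrt k)$. This uses about $\sqrt k$ times as many gates as testing the items one by one.

We ask whether that loss is necessary. Their algorithm builds on one of Ambainis, Belovs, Regev and de Wolf [3], who suggested that about $n$ gates per query is probably the best one can expect, since the oracle reads $n$ qubits. However, an algorithm can prepare its query register once and then change only a small part of it between queries. For the exact-half function, we show that this reduces the time of [20] by a polynomial factor. For CGT, we show that every such saving must be paid for in queries.

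We write $Q$ for the number of queries and $T$ for the time, which is the number of queries plus the number of one- and two-qubit operations. The lower bounds assume $2\le k\le n/2$. Our results are listed below and in Table 1.

| Problem and model | Queries | Time: upper bound | Time: lower bound |
|---|---|---|---|
| CGT, circuit or fixed register | $O(\sqrt k)$ | $O(n\sqrt k)$ | $\Omega(n\sqrt k)$ |
| CGT, circuit | $\widetilde O(q)$ | $\widetilde O(nk^2/q^3+k^2/q)$ | $\widetilde\Omega(nk^2/q^3+k^2/q)$ |
| CGT, fixed register | $O(q)$ | $O(nk/q)$ | $\Omega(nk/q)$ |
| CGT, with random-access gates | $O(\sqrt k)$ | $O(n\log n)$ | – |
| Exact-half, fixed register | $O(k^{1/4})$ | $O(n)$ | – |

*Table 1: Bounds proved in this paper. Here $\sqrt k\le q\le k$, and a tilde hides powers of $\log n$. The models are defined in Section 1.3.*

1. **(Optimal number of queries)** We give a short explicit circuit for CGT with $O(\sqrt k)$ queries and time $O(n\sqrt k)$. This removes the logarithmic factors from both bounds of [20].

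2. **(Circuits)** Consider unitary circuits in which each query may act on different qubits.
   - Every circuit for CGT satisfies $Q^3T=\Omega(nk^2)$ and $QT\log^2(2Q)=\Omega(k^2)$. This holds even for deciding whether $|A|=k-1$ or $|A|=k$, so it confirms the suggestion of [3] when the gap is one.
   - Together, these bounds are tight up to polylogarithmic factors for $\sqrt k\le Q\le k$.

3. **(Fixed register)** Suppose the oracle always acts on the same qubits, but a classical controller of unlimited power chooses each operation from earlier measurement outcomes. Then $QT=\Omega(nk)$, and this is tight up to constants in the same range. In particular, near-linear time requires $\widetilde\Omega(k)$ queries, which is the classical query complexity up to logarithmic factors.

4. **(Limits of the trade-off)** With a fixed register, the exact-half function can be learned using $O(k^{1/4})$ queries in time $O(n)$. The bounds in [20] are $O(k^{1/4}\log k)$ and $O(nk^{1/4}\log k)$. CGT itself can be solved using $O(\sqrt k)$ queries in time $O(n\log n)$ if quantum random-access gates are available at unit cost.

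For example, take $k=n/2$. We obtain an oracle problem with a one-bit answer that can be solved in time $O(n)$, or with $O(\sqrt n)$ queries, but every circuit making $O(\sqrt n)$ queries has $\Omega(n^{3/2})$ gates.

### 1.1 Summary of the techniques

**The lower bounds.** Suppose some qubits are left alone during a run of consecutive queries. Their contribution to these queries can be computed before the run and erased after it. We do this for all dyadic intervals of time. A circuit with few gates then becomes an algorithm whose queries are mostly either small or made in parallel, and both kinds make little progress in the sense of the adversary method.

With intermediate measurements, we cannot know in advance which qubits will be left alone, so this simulation is unavailable. Instead, we choose the intervals after the whole measurement record is known. The main step is to show that, during one interval, the untouched elements of $A$ have only constant total influence on the state.

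**The algorithms.** We slowly rotate every qubit from $|0\rangle$ to $|1\rangle$, and use the oracle to hold back the qubits in $A$. Larger rotations save gates, but allow several elements of $A$ to enter the query at once. We handle these by running a classical non-adaptive group test in superposition, with all its queries sharing one small pool of qubits.

### 1.2 Prior work

**Group testing and symmetric functions.** Ambainis and Montanaro [4] introduced quantum CGT and proved the $\Omega(\sqrt k)$ query lower bound. Belovs [6] matched it, and found the query complexity $\Theta(k^{1/4})$ for exact-half. Ambainis et al. [3] distinguish $|A|\le k$ from $|A|\ge k+d$ using $O(\sqrt{k/d})$ queries and time $\widetilde O(n\sqrt{k/d})$. For majority, Krivcenko, Nguyen and de Wolf [16] recently obtained $O(\log k)$ queries and $O(n\log n\log k)$ gates. We know of no earlier superlinear gate lower bound for CGT.

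**Queries and other resources.** Grover [12] and Arunachalam and de Wolf [5] showed that searching $N$ items needs far fewer than $\log N$ gates per query. Thus the size of the query register is not in general a lower bound on the work per query. Trade-offs between queries and space are known for problems such as sorting [15]. Our bounds place no restriction on space.

**Sources of the techniques.** We use Ambainis' adversary method [1], which Jeffery, Magniez and de Wolf [14] developed for parallel queries. The decomposition of time is adapted from data structures for decomposable search problems [7, 10].

Slow rotations underlie interaction-free measurement [17], and Belovs' adversary solution also uses product distributions of varying bias. Lemma 2 is a form of amplitude amplification with matched phases [9, 13]. The label test in Section 3 is a classical device; see, for example, [18].

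### 1.3 Preliminaries

**Oracle models.** We identify $n$-bit strings with subsets of $[n]$. The oracle is
$$O_A|x\rangle|y\rangle=|x\rangle|y\oplus f_A(x)\rangle,\qquad f_A(x)=[x\cap A\ne\emptyset].$$
The CGT problem is to output $A$, given that $|A|\le k$. The *counting problem* is to decide whether $|A|=k-1$ or $|A|=k$, given that one of these holds. Any algorithm for CGT solves the counting problem. Unless stated otherwise, the success probability must be at least $2/3$ on every allowed input.

All qubits start in $|0\rangle$. Idle qubits, classical randomness and classical computation are free. Both $Q$ and $T$ are worst-case bounds. We use two models.

- A *circuit* is a sequence of arbitrary one- and two-qubit unitaries and queries, fixed in advance, possibly at random. Each query may act on any ordered list of $n+1$ distinct qubits, and this wiring is free. The answer is a function of a final measurement.
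- In a *fixed-register algorithm*, all queries act on the same ordered list of qubits. An elementary operation is any quantum instrument with finitely many outcomes on at most two qubits. Each step, including the qubits used by an elementary operation, may depend on all earlier outcomes.

**Standard tools.** We use the following results of [9].

- A marked item among $N$ can be found with probability $0.99$ using $O(\sqrt N)$ iterations. If there is exactly one, it can be found with certainty.
- Given $|v\rangle$ and controlled reflections about $|u\rangle$ and $|v\rangle$, one can estimate $|\langle u|v\rangle|^2$ to within $\epsilon$ with probability $0.999$. This takes $O(1/\epsilon)$ reflections and other gates. The estimate is read from $\log_2(1/\epsilon)+O(1)$ qubits.

We also use the Chernoff bound $\Pr[Z\ge r]\le2^{-r}$, valid when $Z$ is a sum of independent indicators and $r\ge6\,\mathbb EZ$.

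**Notation.** We write $A+i$ and $A-i$ for adding and removing an element. Let $\mathcal X$ and $\mathcal Y$ be the families of subsets of $[n]$ of sizes $k-1$ and $k$. Let $\mathcal R=\{(A,A+i):A\in\mathcal X,\ i\notin A\}$. For $k\le n/2$,
$$|\mathcal R|=\sqrt{k(n-k+1)\,|\mathcal X||\mathcal Y|}\ \ge\ \sqrt{nk\,|\mathcal X||\mathcal Y|/2}.\tag{1}$$
Both lower bounds start from the following standard observation.

**Lemma 1.** *Consider an algorithm for the counting problem. Its classical randomness can be fixed so that its final pure states $|\psi_A\rangle$, including any measurement record, satisfy*
$$\frac1{|\mathcal R|}\sum_{(A,A')\in\mathcal R}\bigl(1-|\langle\psi_A|\psi_{A'}\rangle|\bigr)\ge\frac1{18}.$$

*Proof.* Let $p_A$ be the probability of answering "$k$". Fix the randomness so that the mean of $p_{A'}-p_A$ over $\mathcal R$ is at least $1/3$. The trace distance bound gives
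$$(p_{A'}-p_A)^2\le1-|\langle\psi_A|\psi_{A'}\rangle|^2\le2\bigl(1-|\langle\psi_A|\psi_{A'}\rangle|\bigr).$$
Now average and use convexity. ∎

**Outline of the paper.** Section 2 gives the algorithm with $O(\sqrt k)$ queries. Sections 3 and 4 prove the trade-offs for circuits and for a fixed register. Section 5 treats the exact-half function.

## 2 Group testing with an optimal number of queries

Let $R(\theta)=e^{-\mathrm i\theta Y}$, so that $R(\theta)|0\rangle=\cos\theta|0\rangle+\sin\theta|1\rangle$. In this section we set
$$N=\lceil2\sqrt k\rceil,\qquad\theta=\frac{\pi}{2N},\qquad W=R(\theta)^{\otimes n}.$$
Let $\Pi$ project onto the strings $x$ with $f_A(x)=0$. The operator $e^{\mathrm i\alpha\Pi}$ can be applied using two queries and one phase gate. Define
$$G_\alpha=We^{\mathrm i\alpha\Pi}W^\dagger e^{\mathrm i\alpha\Pi}W.$$

**Lemma 2.** *For all $A$ and $\alpha$, the operator $G_\alpha$ is the tensor product of a unitary on the qubits in $A$ with $R(\theta)$ on each other qubit. If $|A|\le k$, then $c=(\cos\theta)^{|A|}>2/3$. If also $\alpha=2\arcsin(1/(2c))$, the unitary on $A$ preserves the all-zero state up to a phase.*

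*Proof.* Let $|u\rangle$ be the all-zero state of the qubits in $A$. Then $\Pi=|u\rangle\langle u|\otimes\mathbb 1$, which proves the first claim. The second follows from $c\ge1-k\theta^2/2\ge1-\pi^2/32$.

Let $|v\rangle=R(\theta)^{\otimes|A|}|u\rangle$. Then $\langle u|v\rangle=c$ and $W\Pi W^\dagger=|v\rangle\langle v|\otimes\mathbb 1$. The number $\zeta=(e^{\mathrm i\alpha}-1)c$ has modulus $2c\sin(\alpha/2)=1$. Hence
$$e^{\mathrm i\alpha|u\rangle\langle u|}|v\rangle=|v\rangle+\zeta|u\rangle=\zeta\bigl(|u\rangle+\bar\zeta|v\rangle\bigr)=\zeta\,e^{-\mathrm i\alpha|v\rangle\langle v|}|u\rangle.$$
So $G_\alpha$ sends $|u\rangle$ to $e^{\mathrm i\alpha|v\rangle\langle v|}e^{\mathrm i\alpha|u\rangle\langle u|}|v\rangle=\zeta|u\rangle$. ∎

If $|A|$ is known, measuring $G_\alpha^N|0^n\rangle$ therefore gives the complement of $A$ with certainty. Otherwise we first estimate $\alpha$.

**Theorem 3.** *For $1\le k\le n$, CGT can be solved in either model with $O(\sqrt k)$ queries, time $O(n\sqrt k)$ and success probability at least $0.99$. The output is always a subset of $A$, even if $|A|>k$.*

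*Proof.* In the state $W|0^n\rangle$, the qubits in $A$ hold $|v\rangle$. The operators $\mathbb 1-2\Pi$ and $W(\mathbb 1-2\Pi)W^\dagger$ reflect these qubits about $|u\rangle$ and $|v\rangle$. To control either operator, it suffices to control its phase gate. Thus we can estimate $c^2$ to within $\epsilon$ using $O(1/\epsilon)$ queries and applications of $W^{\pm1}$.

Clip the estimate to $[4/9,1]$. On this interval, $\alpha$ is a Lipschitz function of $c^2$. Taking $\epsilon$ to be a small constant times $1/N$ gives an angle $\tilde\alpha$ with $2N|\tilde\alpha-\alpha|\le0.01$, with probability at least $0.999$.

Swap fresh qubits into the query register, apply $G_{\tilde\alpha}^N$, measure, and output the positions of the zeros. Since $\|G_{\tilde\alpha}^N-G_\alpha^N\|\le2N|\tilde\alpha-\alpha|$, the success probability is at least $0.99$. The qubits outside $A$ end in $|1\rangle$ whatever angle is used.

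The estimate need not be measured. Each of the $2N$ phase gates can instead be controlled by the register that holds it. This is a diagonal unitary on $\log_2N+O(1)$ qubits, which takes $O(N)$ gates. In total we use $O(\sqrt k)$ queries, $O(\sqrt k)$ applications of $W^{\pm1}$, and $O(n+k)$ other gates. ∎

Almost all the time is spent on $W$. This cost falls if memory can be addressed in superposition. The *random-access gate* [2] takes an address $|j\rangle$ and swaps a given qubit with the $j$th qubit of an array. It is not allowed in either of our two models.

**Proposition 4.** *If random-access gates cost one step, CGT can be solved with $O(\sqrt k)$ queries in time $O(n\log n)$.*

*Proof.* Add dummy items so that $n$ is a power of two. Then $W=e^{-\mathrm in\theta H}$, where $H=\frac1n\sum_jY_j$. The unitary $V=\sum_j|j\rangle\langle j|\otimes Y_j$, or its controlled version, takes two random-access gates and one other gate. Also $H=\langle+|V|+\rangle$, where $|+\rangle$ is the uniform superposition of addresses.

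By qubitization [19], $e^{-\mathrm i\tau H}$ can be applied to error $\epsilon$ with $O(\tau+\log(1/\epsilon))$ uses of controlled-$V$ and $O(\log n)$ further gates per use. Take $\tau=n\theta$, and let $\epsilon$ be a small constant times $1/k$. Each application of $W^{\pm1}$ in Theorem 3 then takes time $O((n/\sqrt k)\log n)$, and the total error is a small constant. ∎

## 3 Group testing with circuits

We first show how a circuit can use more queries and fewer gates.

Suppose each item has an $\ell$-bit label. The *label test* on a set $S$ consists of the $2\ell$ queries
$$\{i\in S:\text{bit }j\text{ of the label of }i\text{ is }a\},\qquad j\in[\ell],\ a\in\{0,1\}.$$
Exactly one distinct label occurs in $S\cap A$ if and only if, for every $j$, exactly one of the two answers is 1. In that case the answers spell out the label, and we say that the test *reports* it.

**Lemma 5.** *Let $1\le t\le k\le n$ be integers with $n\ge2$. Let $X\subseteq[n]$, and let $h:[n]\to[4k]$ be uniformly random. There is a random circuit, depending on $h$ and $X$, that outputs $h(A\cap X)$ with probability $1-O(n^{-2})$ whenever $|A|\le k$. It makes $\widetilde O(\sqrt{kt})$ queries and takes time $\widetilde O\bigl((n/t+k)\sqrt{k/t}\bigr)$.*

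*Proof.* We work with $4k$ qubits. For a basis state $z$, let $S(z)=\{i\in X:z_{h(i)}=1\}$, and define
$$D|z\rangle=(-1)^{|h(S(z)\cap A)|}|z\rangle.$$
This operator applies the Pauli gate $Z$ to each qubit in $h(A\cap X)$. Let $N=\lceil\sqrt{k/t}\rceil$ and $\theta=\pi/(4N)$. The ideal algorithm applies $DR(\theta)^{\otimes4k}$ to the all-zero state $2N$ times. Since $(ZR(\theta))^2=\mathbb 1$, the qubits in $h(A\cap X)$ end in $|0\rangle$. All the others end in $|1\rangle$.

We replace $D$ with an approximation. Let $\lambda=\lceil10\log_2n\rceil$ and $M=4\lambda^2t$. Choose independent uniformly random maps $g_1,\dots,g_\lambda:[n]\to[M]$. Using $h(i)$ as the label of $i$, run the label test on every set $S(z)\cap g_r^{-1}(a)$. Let $\widetilde D$ multiply $|z\rangle$ by $-1$ if the number of distinct reported labels is odd.

We first bound the cost. Put $F=\lceil6n/(4kM)\rceil+\lambda$. By the Chernoff bound and a union bound, the following hold with probability $1-O(n^{-2})$:

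- every set $h^{-1}(j)\cap g_r^{-1}(a)$ has at most $F$ elements;
- every set $h^{-1}(j)\cap A$ has at most $\lambda$ elements.

If the first condition fails, we give up. Otherwise, make $F$ copies of each bit $z_j$ using CNOT gates. For each query, attach every item $i\in X$ that meets the conditions on $g_r(i)$ and on its label to its own copy of $z_{h(i)}$. Attach all other items to idle qubits. The same $4kF=\widetilde O(n/t+k)$ copies serve all $\widetilde O(t)$ queries.

A sorting network counts the distinct reports using $\widetilde O(t)$ gates. We then apply the sign and uncompute. Multiplying these costs by $2N$ gives the stated bounds.

We next bound the error. Fix $h$ satisfying the second condition, and let $|\phi\rangle$ be the ideal state just before some use of $D$. This is a product state that does not depend on the maps $g_r$. Each qubit in $h(A\cap X)$ equals 1 with probability at most $\theta^2\le t/k$. So, except with probability $2^{-\lambda}$, at most $\lambda t$ of them equal 1. In that case $|S(z)\cap A|\le\lambda^2t=M/4$.

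For such a $z$, each element of $S(z)\cap A$ is separated from all the others by a given $g_r$ with probability at least $3/4$. When this happens, its label is reported. No false label is ever reported. Therefore
$$\mathbb E_g\|(\widetilde D-D)|\phi\rangle\|^2\le4(2^{-\lambda}+k4^{-\lambda}).$$
By the triangle inequality over the $2N$ uses, the expected distance between the actual and ideal final states is $O(n^{-4})$. ∎

**Theorem 6.** *Let $2\le k\le n$ and $\sqrt k\le q\le k$. There is a random circuit that solves CGT with $\widetilde O(q)$ queries in time $\widetilde O(nk^2/q^3+k^2/q)$.*

*Proof.* We may assume that $n$ is large. Take $t=\lceil q^2/k\rceil$ and a random $h$. Apply Lemma 5 to each of the $2\lceil\log_2n\rceil$ sets $X$ obtained by fixing one binary digit of the index. This performs the label test on every set $h^{-1}(j)$, with each item labelled by its own index.

A given element of $A$ shares its value of $h$ with no other element of $A$ with probability at least $3/4$, and it is then reported. Repeat with $O(\log n)$ independent maps $h$, and output all reported items. The failure probability is $o(1)$. ∎

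### 3.1 Lower bound

We now prove that Theorem 6 is tight up to polylogarithmic factors. A *batch of width $w$ and size $b$* is an operation
$$|z\rangle|y_1,\dots,y_w\rangle\mapsto|z\rangle\,|y_1\oplus f_A(S_1(z)),\dots,y_w\oplus f_A(S_w(z))\rangle.$$
Here $z\in\{0,1\}^b$, and each $S_j(z)\subseteq[n]$ is independent of $A$ and has at most $b$ elements.

**Lemma 7.** *Consider a circuit with $Q\ge1$ queries and time $T$. Let $L$ be the least power of two with $L\ge Q$. The final state can be prepared exactly, with ancillas returned to zero, using batches and unitaries independent of $A$. All widths lie in $\{1,2,4,\dots,L\}$. For each width $w$, there are at most $4L/w$ batches, and their sizes sum to at most $8T$.*

*Proof.* Let step $t$ consist of query $t$ and the gates since the previous query. Steps $Q+1,\dots,L$ are empty. The gates after the last query are applied at the very end.

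Let $J_t$ contain the target of query $t$ and all qubits acted on by the gates of step $t$. Then $\sum_t|J_t|\le2T$. Arrange the dyadic subintervals of $[L]$ in a binary tree. For such an interval $I$, put $J_I=\bigcup_{t\in I}J_t$. If $I$ has parent $I^+$, put $B_I=J_{I^+}\setminus J_I$. For each $t$ we obtain a partition
$$J_{[L]}=J_t\ \sqcup\bigsqcup_{I\ni t,\ I\ne[L]}B_I.\tag{2}$$

Suppose query $t$ attaches item $i$ to qubit $\sigma_t(i)$. For a set $B$ of qubits in basis state $z$, let
$$S_t^B(z)=\{i:\sigma_t(i)\in B,\ z_{\sigma_t(i)}=1\}.$$
This set has at most $|B|$ elements, since $\sigma_t$ is injective. For $t>Q$ we take it to be empty. Qubits outside $J_{[L]}$ remain zero throughout the $L$ steps. So the answer to query $t$ is the OR of the bits $f_A(S_t^B(z))$ over the parts $B$ in (2).

On entering an interval $I\ne[L]$, use one batch of width $|I|$ to compute $f_A(S_t^{B_I}(z))$ for all $t\in I$. The qubits in $B_I$ are not changed during $I$. These bits therefore stay correct, and a second copy of the batch erases them on leaving $I$.

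At query $t$, compute the remaining bit by a batch of width one that reads $J_t$ without the target. Add the OR of all the bits for $t$ to the target, and erase the remaining bit again.

There are $L/w$ intervals of length $w$. Each $B_I$ is contained in $J_{I'}$, where $I'$ is the sibling of $I$. Hence $\sum_{|I|=w}|B_I|\le2T$. These intervals give at most $2L/w$ batches, of total size at most $4T$. The sets $J_t$ give at most $2L$ further batches of width one, of total size at most $4T$. ∎

For a batch, let $U(A,z)$ be the union of those sets $S_j(z)$ that are disjoint from $A$. For a family $\mathcal X'\subseteq\mathcal X$, define
$$\Phi=\frac1{|\mathcal R|}\sum_{A\in\mathcal X'}\sum_{i\notin A}\langle\psi_A|\psi_{A+i}\rangle,$$
where $|\psi_A\rangle$ is the current state on input $A$. Unitaries independent of $A$ do not change $\Phi$.

**Lemma 8.** *Let $k\le n/2$. Suppose a batch of width $w$ satisfies $|U(A,z)|\le u$ for all $A\in\mathcal X'$ and all $z$. Then it changes $\Phi$ by at most $\sqrt{8uw/(nk)}$.*

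*Proof.* Let $\psi_{A,z}$ be the component of $|\psi_A\rangle$ in which the batch reads $z$. On this component, the answers for $A$ and $A+i$ differ exactly when $i\in U(A,z)$. So $\Phi$ changes by at most
$$\frac2{|\mathcal R|}\sum_z\sum_{A\in\mathcal X'}\sum_{i\in U(A,z)}\|\psi_{A,z}\|\,\|\psi_{A+i,z}\|.$$
Each pair $(A,z)$ occurs at most $u$ times. Each pair $(A',z)$ with $A'=A+i$ occurs at most $w$ times, because $i$ must be the only element of $S_j(z)\cap A'$ for some $j$. By Cauchy–Schwarz, the triple sum is at most $\sqrt{u|\mathcal X|}\sqrt{w|\mathcal Y|}$. Now apply (1). ∎

**Theorem 9.** *Let $2\le k\le n/2$. Every circuit that solves the counting problem with $Q$ queries in time $T$ satisfies*
$$T=\Omega\left(\frac{nk^2}{Q^3}+\frac{k^2}{Q\log^2(2Q)}\right).$$

*Proof.* Fix the circuit using Lemma 1, and apply Lemma 7. This gives at most $8L$ batches. For a batch of width $w$ and size $b$, set
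$$u=\min\left\{n,\ \ bw,\ \ \frac{2n}{k}\bigl(b+w+\ln(288L)\bigr)\right\}.$$
Let $\mathcal X'$ consist of the sets $A\in\mathcal X$ with $|U(A,z)|\le u$ for every batch and every $z$.

The first two bounds in the minimum hold for all $A$. For the third, note that a uniformly random $A\in\mathcal X$ avoids a fixed set $U$ with probability at most $(1-|U|/n)^{k-1}\le e^{-k|U|/(2n)}$. A batch has at most $2^{b+w}$ possible unions $U$. So it violates the third bound with probability at most $1/(288L)$. It follows that $|\mathcal X'|\ge\frac{35}{36}|\mathcal X|$.

By Lemma 1, the total change in $\Phi$ is therefore at least $1/18-1/36$. Lemma 8 gives
$$\sum_{\text{batches}}\sqrt{uw}=\Omega(\sqrt{nk}).\tag{3}$$
Let $s_w$ be the contribution to this sum from the batches of width $w$.

Using $u\le n$, and then $u\le bw$ with Cauchy–Schwarz, we get
$$s_w\le\min\left\{4L\sqrt{n/w},\ \sqrt{32LTw}\right\}.$$
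As $w$ runs through the powers of two, the first expression decreases geometrically and the second increases geometrically. Splitting the sum where they cross gives $\sum_ws_w=O((nL^3T)^{1/4})$. Since $L<2Q$, (3) implies $Q^3T=\Omega(nk^2)$.

Using the third bound on $u$ with Cauchy–Schwarz, we get
$$s_w\le\sqrt{4L}\,\sqrt{\frac{2n}{k}\left(8T+4L+\frac{4L}{w}\ln(288L)\right)}.$$
There are $1+\log_2L$ widths, and $T\ge Q$. Hence $\sum_ws_w=O(\sqrt{nQT/k}\,\log(2Q))$. Now (3) implies $QT\log^2(2Q)=\Omega(k^2)$. ∎

In particular, a circuit with $O(\sqrt k)$ queries needs time $\Omega(n\sqrt k)$, which matches Theorem 3. A circuit with time $\widetilde O(n)$ needs $\widetilde\Omega(k^{2/3})$ queries.

## 4 Group testing with a fixed register

The circuit in Theorem 6 saves gates by attaching the same qubits to different items. When the register is fixed, the optimal strategy is simply to divide the items into blocks.

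**Theorem 10.** *Let $1\le k\le n$ and $\sqrt k\le q\le k$. There is a fixed-register algorithm that solves CGT with $O(q)$ queries in time $O(nk/q)$.*

*Proof.* Split $[n]$ into $b=\lceil q^2/k\rceil\le k$ blocks of size $O(n/b)$. Treat the blocks in turn, keeping the rest of the register at zero. For $\kappa=1,2,4,\dots$, run Theorem 3 on the current block with bound $\kappa$, capped at the block size. After each run, query the part of the block that was not output, and stop if the answer is 0. Since the output is always contained in $A$, it is correct when we stop.

Each attempt costs $O(\sqrt\kappa)$ queries and time $O(\sqrt\kappa\,n/b)$, including resetting the block. If the block has $a_j$ elements of $A$, an attempt with $\kappa\ge a_j$ fails with probability at most $0.01$. The expected total number of queries is therefore
$$O\Bigl(\sum_j\sqrt{a_j+1}\Bigr)=O\bigl(\sqrt{b(k+b)}\bigr)=O(q).$$
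The expected time is $O(qn/b)=O(nk/q)$. By Markov's inequality, we may halt at a large constant multiple of these bounds. ∎

### 4.1 Lower bound

Fix the classical randomness, and refine each instrument so that every outcome has one Kraus operator. The algorithm is then a finite tree. Each internal node is either a query, with one child, or an elementary operation, with one child per outcome.

By halting when necessary, we may assume that the bounds $Q$ and $T$ hold on every path. We append dummy queries so that each complete path has exactly $L$ queries, where $L<2Q$ is a power of two. For a path $\rho$, let $K_A^\rho$ be the product of the operators along it, with oracle $O_A$. We say that $\rho$ *touches* $i$ if one of its elementary operations acts on the $i$th qubit of the register.

**Lemma 11.** *Fix a query node, a set $A'\subseteq[n]$, and a number $w\ge1$ no larger than the number of queries remaining. Let $\rho$ range over the paths that start with this query and end just after their $w$th query. Let $C(\rho)$ be the set of elements of $A'$ not touched by $\rho$. Then, for every vector $\phi$,*
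$$\sum_\rho\sum_{i\in C(\rho)}\bigl\|(K_{A'}^\rho-K_{A'-i}^\rho)\phi\bigr\|^2\le4\|\phi\|^2.$$

*Proof.* For $C\subseteq A'$, let $P_i^C$ project onto register strings $x$ with $x\cap C=\{i\}$. Let $E^C$ project onto those with $|x\cap C|\ge2$.

Consider any initial part $\rho$ of one of our paths, and put $C=C(\rho)$. The projectors $P_i^C$ and $E^C$ commute with every operator along $\rho$. Let $i\in C$. On the kernel of $P_i^C$, either $x_i=0$ or some other qubit in $C$ equals 1. In both cases $O_{A'}$ and $O_{A'-i}$ agree. Hence
$$(\mathbb 1-P_i^C)K_{A'}^\rho=(\mathbb 1-P_i^C)K_{A'-i}^\rho.\tag{4}$$

Give $\rho$ the weight
$$\omega(\rho)=\|E^CK_{A'}^\rho\phi\|^2+\sum_{i\in C}\|P_i^CK_{A'-i}^\rho\phi\|^2.$$
The empty path has weight at most $\|\phi\|^2$, and appending a query does not change the weight.

Suppose instead that the next node is an elementary operation. It reduces $C$ to a set $C'$ that is the same for all outcomes. Its Kraus operators commute with $E^{C'}$ and $P_i^{C'}$. By their completeness relation, the weights of the children sum to
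$$\|E^{C'}K_{A'}^\rho\phi\|^2+\sum_{i\in C'}\|P_i^{C'}K_{A'-i}^\rho\phi\|^2.$$
For $i\in C'$ we have the orthogonal decomposition $P_i^{C'}=P_i^C+P_i^{C'}E^C$. Also $E^CK_{A'-i}^\rho=E^CK_{A'}^\rho$ by (4). So the sum equals
$$\|E^{C'}K_{A'}^\rho\phi\|^2+\sum_{i\in C'}\|P_i^{C'}E^CK_{A'}^\rho\phi\|^2+\sum_{i\in C'}\|P_i^CK_{A'-i}^\rho\phi\|^2.$$
The projectors $E^{C'}$ and $P_i^{C'}E^C$ are mutually orthogonal, and their ranges lie in that of $E^C$. Thus the sum is at most $\omega(\rho)$.

By induction, the weights of the paths in the statement sum to at most $\|\phi\|^2$. In particular,
$$\sum_\rho\sum_{i\in C(\rho)}\|P_i^{C(\rho)}K_{A'-i}^\rho\phi\|^2\le\|\phi\|^2.$$
The same bound holds with $K_{A'}^\rho$ in place of $K_{A'-i}^\rho$, because the projectors $P_i^{C(\rho)}$ are mutually orthogonal and $\sum_\rho\|K_{A'}^\rho\phi\|^2=\|\phi\|^2$. By (4), each difference in the statement lies in the range of $P_i^{C(\rho)}$. The lemma follows from $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

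**Theorem 12.** *Let $2\le k\le n/2$. Every fixed-register algorithm that solves the counting problem with $Q$ queries in time $T$ satisfies $QT=\Omega(nk)$.*

*Proof.* Fix the randomness using Lemma 1. The final state is $|\psi_A\rangle=\sum_\tau|\tau\rangle K_A^\tau|0\rangle$, where $\tau$ ranges over complete paths.

Fix $\tau$. For a dyadic interval $I=\{s,\dots,t\}$, write $K_A^\tau=K_A^{>I}K_A^IK_A^{<I}$. The middle factor runs from query $s$ to query $t$, inclusive. Call $I$ *quiet for $i$* if this middle part does not touch $i$. Singletons are always quiet, so for each $i$ the maximal quiet dyadic intervals partition $[L]$.

Let $B_I^\tau$ be the set of items that are touched somewhere in $\tau$ and have $I$ as a maximal quiet dyadic interval. We claim that, for each length $w$,
$$\sum_{|I|=w}|B_I^\tau|\le4T.\tag{5}$$
For $w=L$, this holds because at most $2T$ items are touched. For $w<L$, each $i\in B_I^\tau$ is touched within the parent of $I$. Each operation touches at most two items and each parent has two children, which proves (5).

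If $\tau$ never touches $i$, its qubit stays zero and $K_{A+i}^\tau|0\rangle=K_A^\tau|0\rangle$. Otherwise, change the oracle from $A$ to $A+i$ on one maximal quiet interval at a time, starting with the earliest. In both cases,
$$(K_{A+i}^\tau-K_A^\tau)|0\rangle=\sum_{I:\,i\in B_I^\tau}\delta_{A,i,I}^\tau,\qquad\delta_{A,i,I}^\tau=K_A^{>I}(K_{A+i}^I-K_A^I)K_{A+i}^{<I}|0\rangle.$$
Taking inner products with $K_A^\tau|0\rangle$ and using Lemma 1 gives
$$\frac{|\mathcal R|}{18}\le\sum_{(A,A')\in\mathcal R}|\langle\psi_A|\psi_{A'}\rangle-1|\le\sum_I\ \sum_{A\in\mathcal X}\sum_\tau\sum_{i\in B_I^\tau\setminus A}\bigl\|K_A^\tau|0\rangle\bigr\|\,\bigl\|\delta_{A,i,I}^\tau\bigr\|.\tag{6}$$

We apply Cauchy–Schwarz for each $I$ separately. Let $\bar b_I$ be the expectation of $|B_I^\tau|$ when the algorithm is run on a uniformly random $A\in\mathcal X$. The squares of the first factors sum to at most $|\mathcal X|\bar b_I$.

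For the second factors, fix $A'=A+i\in\mathcal Y$. Weaken the condition $i\in B_I^\tau$ to the condition that $I$ is quiet for $i$. This no longer depends on the path after $I$, so summing over that part of the path removes $K_{A'-i}^{>I}$ by completeness. For each choice of the path before $I$, Lemma 11 bounds the remaining sum by $4\|K_{A'}^{<I}|0\rangle\|^2$. These bounds add up to 4. Hence the squares of the second factors sum to at most $4|\mathcal Y|$.

Combining (1), (5) and (6), with $w$ ranging over powers of two, we obtain
$$\frac{\sqrt{nk/2}}{18}\le2\sum_I\sqrt{\bar b_I}\le2\sum_w\sqrt{\frac Lw\cdot4T}=O(\sqrt{QT}).\qquad∎$$

### 4.2 Learning stars and matchings

An OR query to a hidden graph reports whether a set of vertices contains an edge. Stars with $m$ edges can be learned with $O(\sqrt m)$ such queries [20], and matchings with $\widetilde O(\sqrt m)$ [11]. Our lower bounds carry over to these problems.

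**Proposition 13.** *Let $2\le m\le n/2$. The bounds of Theorems 9 and 12, with $k=m$, hold for learning a star with at most $m$ edges on $n+1$ vertices. The bound of Theorem 12 holds for fixed-register algorithms that learn a matching with at most $m$ edges on $2n$ vertices.*

*Proof.* For a star with centre $v$ and leaf set $A\subseteq[n]$, the oracle computes $x_v\wedge f_A(x)$. We can simulate it with two queries to $f_A$ and one Toffoli gate.

For the matching $\{u_iv_i:i\in A\}$, the oracle computes $f_A(z)$, where $z_i=x_{u_i}\wedge x_{v_i}$. Keep $z$ in the CGT query register. Erase $z_i$ before any operation on $u_i$ or $v_i$, and recompute it afterwards. This increases the time by a constant factor. ∎

## 5 The exact-half function

Now let $|A|=k$ be even and known, and let the oracle compute $g_A(x)=[\,|x\cap A|=k/2\,]$. The algorithm of [20] applies Hadamard gates to the whole register between queries. We show that only a constant number of passes over the register are needed. The idea is to find about $\sqrt k$ elements of $A$ first, and then use them as a counterweight to measure $|x\cap A|$.

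**Theorem 14.** *For even $k\le n$, there is a fixed-register algorithm that identifies $A$ using $O(k^{1/4})$ queries to $g_A$ in time $O(n)$.*

*Proof.* Let $C$ be a large constant and $\delta=C/\sqrt k$. For bounded $k$, the algorithm of [20, Section 6] suffices, so assume $\delta<1/4$. Give each item an independent uniform label $r_i\in[0,1]$. Put
$$V=\{i:|r_i-1/2|\le\delta\},\qquad D=\{i:r_i>1-\delta\},\qquad E=A\cap D.$$
With probability $1-O(1/C)$, the following all hold.

1. We have $|V|+|D|\le C\delta n$, by Markov's inequality.
2. We have $C\sqrt k/2\le|E|\le2C\sqrt k$, by Chebyshev's inequality.
3. The two middle labels of $A$ lie in $[1/2-\delta,1/2+\delta]$, also by Chebyshev's inequality.
4. These two labels differ by more than $1/(Ck)$. Indeed, their gap is at most $\eta$ with probability $1-(1-\eta)^k\le k\eta$.

We give up if the first condition fails. The algorithm then has three stages.

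First, let $x(s)=\{i:r_i\le s\}$, where $s$ ranges over the $O(\sqrt k)$ multiples of $1/(Ck)$ in $[1/2-\delta,1/2+\delta]$. Some $s$ satisfies $g_A(x(s))=1$, and quantum search finds one using $O(k^{1/4})$ queries. Only the qubits in $V$ depend on $s$. To set them, write the index of $s$ in unary and use at most one gate per qubit. After $O(n)$ initial gates, each query therefore costs $O(\sqrt k+|V|)=O(n/\sqrt k)$ gates.

Second, set the register to the string $x(s)$ that was found. It is disjoint from $D$, and $g_A(x(s)\cup S)=1-f_A(S)$ for every $S\subseteq D$. Theorem 3, applied to $D$, finds $E$ using $O(k^{1/4})$ queries and time $O(k^{1/4}|D|)=O(n)$.

Third, reset the register and put the qubits outside $E$ into uniform superposition. For a string $x$ on these qubits, let $j(x)=k/2-|x\cap A|$. Adding the first $j$ elements of $E$ to $x$ makes $g_A$ equal to 1 exactly when $j=j(x)$. The variable $j(x)$ has mean $|E|/2$ and variance at most $k/4$. So it lies in $\{0,\dots,|E|\}$ for all but a fraction $4/C^2$ of strings $x$.

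Run exact quantum search for $j$ coherently, apply the phase $(-1)^j$, and undo the search. This takes $O(k^{1/4})$ queries with $O(\sqrt k)$ gates each. Up to a global sign, the resulting state is within distance $4/C$ of
$$2^{-(n-|E|)/2}\sum_x(-1)^{|x\cap A|}|x\rangle,$$
with the work qubits at zero. As in the Bernstein–Vazirani algorithm [8], Hadamard gates now reveal $A\setminus E$. The total failure probability is at most $0.02+O(1/C)$. ∎

## 6 Outlook

For $2\le k\le n/2$ and between $\sqrt k$ and $k$ queries, we have found the time complexity of group testing up to constants with a fixed register, and up to polylogarithmic factors for circuits. Our proofs do not cover the combined model, in which measurement outcomes also decide how each query is wired. It also remains open whether the running times of [3] are optimal at their query counts for large gaps $d$, or for junta testing.
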